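# Separating Nearly Independent Subspaces: When Subspace Clustering Meets Sparsest Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Points from independent subspaces can be clustered by linear algebra, however small the angles and however skewed the data. We show that efficient separation survives a small failure of independence. For an arbitrary rational data matrix with $N$ columns, we split the columns in randomized polynomial time so that the dimension shared by the two sides, per point of the smaller side, is within a factor $O(4^{\sqrt{\log_2 N}})=N^{o(1)}$ of optimal. This is the sparsest cut problem for matroids represented over $\mathbb Q$. To our knowledge, the best previous factor was about $\sqrt N$.

Two consequences follow. First, $L$ subspaces of dimension $d$, any $L-K$ of which are independent, are clustered exactly from $(1+\eta)d$ points each in general position, for $K$ up to $\eta L/(Ld)^{o(1)}$. Second, a rational matroid of branch-width $w$ can be decomposed with width $w^{1+o(1)}$ in polynomial time.

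## 1 Introduction

Subspace clustering is best understood for independent subspaces. There the shape interaction matrix of Costeira and Kanade [4], which is also the solution of Low-Rank Representation (LRR) [14], is block diagonal. So is the solution of Sparse Subspace Clustering (SSC) [5]. Neither fact involves angles or the distribution of the points. Guarantees for dependent subspaces, such as those of Soltanolkotabi and Candès [18], involve both.

In their analysis of the combined program LRSSC, Wang, Xu and Leng [22] argued that subspaces which are "sufficiently independent" should remain easy. They called $L$ subspaces *Take-$K$-out independent* if deleting any $K$ of them leaves an independent family, and bounded their incoherence by $K/((L-1)\sin\theta)$. This bound contains an angle $\theta$. It must also be compared with an inradius or a singular value, which is small for skewed data. The question remains whether near independence alone can be exploited efficiently.

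Known methods that avoid geometric conditions pay elsewhere. Hardt and Moitra [10] find a subspace whose share of the points exceeds its share of the dimension, and dependent subspaces of equal dimension and sample size never meet this condition. Random sampling [1] can then need exponentially many trials. Polynomial lifting [20, 2] uses a number of points at least quadratic in the dimension.

We treat the question as a cut problem, where the cost of a split is the dimension shared by the spans of its two sides. For graphs, sparsest cut has a logarithmic approximation [13]. Our cost is submodular but is not a graph cut. For general submodular costs, Svitkina and Fleischer [19] obtained the factor $O(\sqrt{N/\log N})$ and proved it optimal in the value oracle model. We know of no better factor for matroids given by a rational matrix. We obtain $N^{o(1)}$ by using inner products, although the problem itself mentions only ranks.

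Section 2 fixes notation, Section 3 states the results, and Section 4 discusses their limits. The three theorems are proved in Sections A, B and C. Section D proves the stand-alone claims. A table of symbols follows the references.

## 2 Problem Setup

**Notations.** The data matrix is $X\in\mathbb Q^{n\times N}$. For $A\subseteq[N]$, $X_A$ is the corresponding set of columns and $\operatorname{rk}(A)$ is its rank. The submatrix of $P$ with rows $A$ and columns $B$ is $P[A,B]$. We write $\log$ for $\log_2$.

An algorithm is *efficient* if, for any $\delta>0$, it succeeds with probability at least $1-\delta$ in time polynomial in the bit length of the input and in $\log(1/\delta)$. The probability is over the algorithm's coins only.

**Definition 1** (Overlap). The overlap of $A\subseteq[N]$ is
$$\omega(A)=\dim(\operatorname{span}X_A\cap\operatorname{span}X_{A^c})=\operatorname{rk}(A)+\operatorname{rk}(A^c)-\operatorname{rk}([N]).$$

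Let $P$ be the shape interaction matrix, that is, the orthogonal projector onto the row space of $X$. It is rational, and Lemma D.1.1 shows that
$$\omega(A)=\operatorname{rank}P[A,A^c].\tag{1}$$
Theorems 1 and 3 hold for every symmetric rational matrix $P$, with $\omega$ defined by (1). Any such $\omega$ satisfies $\omega(A)=\omega(A^c)$ and $\omega(\{i\})\le1$. It is also submodular [15, 16]:
$$\omega(A\cap B)+\omega(A\cup B)\le\omega(A)+\omega(B).$$

**Definition 2** (Sparsity). Let $T\subseteq[N]$ be a set of $t\ge2$ *terminals*. If $A$ and $A^c$ both contain a terminal, put
$$\phi_T(A)=\frac{\omega(A)}{\min(|T\cap A|,\,|T\setminus A|)}.$$
The minimum over all such $A$ is denoted $\phi_T^*$.

The approximation factor will be the nondecreasing function
$$\gamma(t)=4^{\lceil\sqrt{\log t}\,\rceil+2}=t^{o(1)}.$$

## 3 Theoretic Guarantees

### 3.1 Arbitrary data

**Theorem 1** (Approximation). *There are efficient algorithms that do the following for every $P$ and $T$.*

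*(a) Find $A$ with $\phi_T(A)\le\gamma(t)\,\phi_T^*$.*

*(b) Find $A$ with at least $t/4$ terminals on each side and $\omega(A)\le8\gamma(t)s$, whenever some set of overlap at most $s$ has at least $t/3$ terminals on each side.*

**Remark 1.** Take $T=[N]$. If the data has two halves whose spans share $s$ dimensions, part (b) finds a balanced split whose spans share at most $sN^{o(1)}$ dimensions. Nothing else is assumed, not even general position.

### 3.2 Take-$K$-out independent subspaces

Let the columns be partitioned into clusters $\mathcal X_1,\dots,\mathcal X_L$, where $\mathcal X_\ell$ spans a subspace $\mathcal S_\ell$ of dimension $d_\ell\ge1$. As in [21], a cluster is in *general position* if any $d_\ell$ of its points are linearly independent.

**Theorem 2** (Exact clustering). *Let $\eta\in(0,1]$ be rational, $d=\max_\ell d_\ell$ and $r=\operatorname{rank}X$. Suppose the subspaces are Take-$K$-out independent, and each cluster is in general position with $|\mathcal X_\ell|\ge(1+\eta)d_\ell$. If*
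$$Kd\le\frac{\eta\,r}{100\,\gamma(r)},\tag{2}$$
*then an efficient algorithm, given $X$, $K$ and $\eta$, recovers all clusters exactly.*

For equal dimensions we have $(L-K)d\le r\le Ld$, so (2) follows from $K\le\eta L/(101\gamma(Ld))$.

**Example 1** (Almost minimal samples). Fix $c>0$ and take $L=\lceil d^c\rceil$ subspaces of dimension $d$. For large $d$, Theorem 2 covers all $K\le L^{0.9}$ and $\eta\ge L^{-0.05}$. Thus $(1+o(1))d$ points per subspace suffice.

**Example 2** (Skewed data). For all $L\ge3$, $d\ge2$ and any cluster sizes above $d$, there are instances in general position with $K=1$ on which LRSSC connects different clusters for every tradeoff parameter $\lambda\in[0,\infty]$. Section D.2 gives the construction.

Algorithms that only test subsets for linear dependence fail as well.

**Proposition 1** (Ranks are not enough). *For $L\ge3$ there is a rational instance in general position with $K=1$, $d_\ell=d$ and $|\mathcal X_\ell|=2d$ that has the following property. If its columns are randomly permuted, any algorithm that sees only the ranks of $q$ adaptively chosen column sets outputs a true cluster with probability at most $(q+1)Le^{-d/L^2}$.*

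For $L=\lceil d^c\rceil$ with $c<1/2$, such algorithms need $\exp(d^{\Omega(1)})$ queries, while Theorem 2 gives polynomial time.

### 3.3 Hierarchical decomposition

A *hierarchy* is a rooted binary tree whose leaves are the $N$ points. We identify each node with the set of leaves below it. The *width* of a hierarchy is the largest overlap of a node, and the smallest possible width is the *branch-width* $w$.

For a data matrix, $w$ is the branch-width of its matroid, up to a conventional additive 1. If $P$ is the adjacency matrix of a graph, $w$ is its rank-width over $\mathbb Q$. Oum and Seymour [16] achieve width $3w+1$ in time exponential in $w$.

**Theorem 3** (Branch-width). *If $w\ge1$, an efficient algorithm finds a hierarchy of width $O(w\cdot4^{\sqrt{\log w}})$.*

## 4 Conclusion and future work

Near independence can be exploited in polynomial time with no geometric assumption. The results concern exact, noiseless data. The constants and running times are large, and we do not propose the algorithm for practical use. The proof relies on positive semidefiniteness, so it does not cover finite fields. We leave open whether $\gamma(t)$ can be made polylogarithmic.

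## A Proof of Theorem 1 (the approximation result)

The proof has two layers. Sections A.1–A.4 show how to find a short linear dependency among vectors that contain a subset of nearly average density. Sections A.5–A.6 build fictitious data from $P$, in which a sparse cut produces such a subset and every short dependency reveals a sparse cut.

Several ingredients have known antecedents.

- Recovering structure from a short dependency is the approach of [10].
- The rescaling is of the type studied by Forster [6] and Garg et al. [7].
- Comparing points through the spans of their neighborhoods goes back to Yan and Pollefeys [23].
- The fictitious data is the transfer matrix of a generic linear network, as in network coding [12].
- Obtaining in each round either a cut or a better mixed graph resembles the cut-matching game [11].

### A.1 Finding a short dependency

Assume $t>512$ and set
$$k=\lceil\sqrt{\log t}\,\rceil\ge4,\qquad b=2^k,\qquad\varepsilon=2^{-k-2},\qquad M=2bt.$$
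Given $y_1,\dots,y_M\in\mathbb Q^t$, a *short dependency* is a set of at most $t$ indices whose vectors are linearly dependent.

**Proposition A.1.1.** *There is a deterministic polynomial-time algorithm that finds a short dependency whenever some set $I$ with $0<|I|\le M/2$ satisfies*
$$d_I:=\dim\operatorname{span}\{y_i:i\in I\}\le(1+\varepsilon)\frac{t|I|}{M}.\tag{A.1}$$

By rescaling, we may assume that the $y_i$ are integer vectors. Put $g_j=\lceil t/b^{k-j}\rceil$ for $0\le j\le k$. Since $b^k\ge t$, we have $g_0=1$ and $g_k=t$. Also $g_{j+1}\le bg_j$ and $2g_j<t$ for $j<k$.

In round $j$ the algorithm holds a doubly stochastic $M\times M$ affinity matrix $W$ with entries at most $1/g$, where $g=g_j$. It turns each row $i$ into a random *neighborhood* $G_i\subseteq[M]$ by systematic sampling. Place half-open intervals of lengths $gW_{i1},\dots,gW_{iM}$ consecutively on $[0,g)$. For $u$ uniform on $[0,1)$, select the intervals that contain one of $u,u+1,\dots,u+g-1$. Then
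$$|G_i|=g,\qquad\Pr(l\in G_i)=gW_{il}.$$
Each $G_i$ takes at most $M$ values. The algorithm lists them with their probabilities, so no actual sampling occurs.

Let $G$ denote $G_i$ for a uniformly random $i$. The columns of $W$ sum to one, so
$$\Pr(l\in G)=g/M\quad\text{for every }l.\tag{A.2}$$

---

**Algorithm 1** Short dependency

Initialize $W=\mathrm{Id}$. For $j=0,\dots,k$, with $g=g_j$:

1. Form the neighborhoods. If some value of $G$ is dependent, return it. Otherwise, if $j=k$, report failure.
2. Apply Lemma A.2.1. If it finds a short dependency, return it.
3. Replace $W$ by the matrix $W'$ of Lemma A.3.1.

---

### A.2 Constructing the scaling

For an invertible matrix $Q$, let $\Pi_B$ be the orthogonal projector onto $\operatorname{span}\{Qy_i:i\in B\}$.

**Lemma A.2.1** (Scaling or dependency). *Suppose $2g<t$ and every value of $G$ is independent. In polynomial time one can find either a short dependency or an invertible rational $Q$ with*
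$$\mathbb E\,\Pi_G\preceq\frac{g}{t-g}\,\mathrm{Id}.\tag{A.3}$$

*Proof.* Put $m=t-g$. For an independent set $B$, let $Y_B$ be the matrix of its vectors. Define
$$h(B)=\ln\det(Y_B^TQ^TQY_B),\qquad h(\emptyset)=0,\qquad\Phi=\frac{\mathbb E\,h(G)}{g}-\frac{\ln\det(Q^TQ)}{m+1}.$$

**Step 1: decreasing the potential.** Start from $Q=\mathrm{Id}$. Hadamard's inequality gives $\Phi\le\Lambda:=\ln\max_i\|y_i\|^2$.

Suppose (A.3) fails. The matrix $\mathbb E\Pi_G$ has norm at most 1, and $g/m-g/(m+\frac14)\ge1/(4t^2)$. Rounding an approximate top eigenvector therefore gives an integer vector with $O(\log t)$-bit entries whose normalization $v$ satisfies
$$v^T(\mathbb E\Pi_G)v\ge\frac{g}{m+1/4}.$$
Replace $Q$ by the rational matrix $(\mathrm{Id}-\frac1{4t}vv^T)Q$.

Let $\tau=1-(1-\frac1{4t})^2$, which lies in $[\frac1{4t},\frac1{2t}]$. The update multiplies $\det(Q^TQ)$ by $1-\tau$. By the matrix determinant lemma, it changes $h(G)$ by
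$$\ln(1-\tau v^T\Pi_Gv)\le-\tau v^T\Pi_Gv.$$
Using $-\ln(1-\tau)\le\tau/(1-\tau)$ and $(1-\tau)(m+1)\ge m+\frac12$, the change in $\Phi$ is at most
$$-\frac{\tau}{m+1/4}+\frac{\tau}{m+1/2}\le-\frac1{16t^3}.$$
After at most $16t^3\Lambda+1$ updates, either (A.3) holds or $\Phi<0$. Throughout, $\|Q\|\le1$. Also $Q$ has polynomial bit length, since it is a product of polynomially many matrices with $O(\log t)$-bit entries.

**Step 2: a negative potential forces a dependency.** Suppose $\Phi<0$, and put $a=\mathbb Eh(G)/g$. Then
$$a(m+1)<\ln\det(Q^TQ)\le0.\tag{A.4}$$
Write $\tilde h(B)=h(B)-a|B|$, so that $\mathbb E\tilde h(G)=0$. Starting from the empty set, we grow an independent set $B$ with $\tilde h(B)\le0$.

Suppose $|B|\le m$. Every value of $B\cup G$ has size at most $t$. If one is dependent, we return it. Otherwise, submodularity of the log-determinant (the Hadamard–Fischer inequality) gives
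$$\tilde h(B\cup G)\le\tilde h(B)+\tilde h(G)-\tilde h(B\cap G).$$
Order the elements of $B$. As in the proof of Shearer's inequality [3], submodularity also gives
$$\tilde h(B\cap G)\ge\sum_{l\in B\cap G}\big[\tilde h(B_{\le l})-\tilde h(B_{<l})\big].$$
By (A.2), the right side has expectation $(g/M)\tilde h(B)$. Hence $\mathbb E\tilde h(B\cup G)\le(1-g/M)\tilde h(B)$.

Let $q=\Pr(G\subseteq B)$. Since $qg\le\mathbb E|G\cap B|=g|B|/M$, we have $q+g/M\le t/M<1$. Therefore
$$\mathbb E\big[\tilde h(B\cup G)\,\mathbf 1\{G\not\subseteq B\}\big]\le(1-g/M-q)\,\tilde h(B)\le0.$$
So some value $G\not\subseteq B$ has $\tilde h(B\cup G)\le0$. We find one by minimizing $h(B\cup G)/|B\cup G|$, which only requires comparing small powers of rational numbers. Then we replace $B$ by $B\cup G$.

If no dependency were found, we would reach an independent set $B$ with $|B|\ge m+1$. By (A.4), it would satisfy $h(B)\le a|B|<\ln\det(Q^TQ)$. On the other hand, all singular values of $Q$ are at most 1, and $\det(Y_B^TY_B)$ is a positive integer. Thus
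$$\det(Y_B^TQ^TQY_B)\ge\det(Q^TQ)\det(Y_B^TY_B)\ge\det(Q^TQ),$$
a contradiction. $\square$

### A.3 Constructing the next affinity matrix

For the set $I$ of (A.1), which is unknown to the algorithm, define the *purity* of $W$ by
$$p(W)=\frac1{|I|}\sum_{i,l\in I}W_{il}\in[0,1].$$
The next lemma enlarges neighborhoods by a factor $b$, while the impurity $1-p$ only doubles, up to a small additive term.

**Lemma A.3.1** (Growth). *Suppose $2g<t$, every value of $G$ is independent, and (A.3) holds. In polynomial time one can compute a doubly stochastic $W'$ with entries at most $1/(bg)$, with a common denominator at most $M^3t^4$, and with*
$$1-p(W')\le2\,(1-p(W))+\varepsilon+2g/t.\tag{A.5}$$

*Proof.* Let $\sigma_i=\mathbb E\,\Pi_{G_i}$. Then $0\preceq\sigma_i\preceq\mathrm{Id}$ and $\operatorname{tr}\sigma_i=g$. Let $F_{il}$ be the number
$$\frac{t-2g}{Mg^2}\operatorname{tr}(\sigma_i\sigma_l)$$
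rounded up to a multiple of $1/(Mt^2)$. The matrix $F$ is symmetric and nonnegative. Since $\operatorname{tr}(\sigma_i\sigma_l)\le g$, its entries are at most $t/(Mg)$. By (A.3), each row sum is at most
$$\frac{t-2g}{t-g}+\frac1{t^2}\le1-\frac gt.$$
Put $u_i=1-\sum_lF_{il}\in[g/t,1]$ and
$$W'=F+\frac{uu^T}{\sum_iu_i}.$$
This matrix is doubly stochastic and has the stated denominator. Its entries are at most $2t/(Mg)=1/(bg)$.

It remains to bound the purity. For an independent set $G$, the ranges of $\Pi_I$ and $\Pi_G$ share a subspace of dimension $|G\cap I|$. Hence $\operatorname{tr}(\Pi_I\Pi_G)\ge|G\cap I|$. With $\Sigma=\sum_{i\in I}\sigma_i$, this gives
$$\operatorname{tr}(\Pi_I\Sigma)\ge\sum_{i\in I}\mathbb E|G_i\cap I|=g|I|\,p(W).$$
Since $\|\Pi_I\|_F^2=d_I$, Cauchy–Schwarz gives $\operatorname{tr}(\Sigma^2)\ge g^2|I|^2p(W)^2/d_I$. By (A.1),
$$p(W')\ge\frac{t-2g}{Mg^2|I|}\operatorname{tr}(\Sigma^2)\ge\frac{(t-2g)|I|}{Md_I}\,p(W)^2\ge\Big(1-\frac{2g}t\Big)(1-\varepsilon)\,p(W)^2.$$
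Now (A.5) follows from $\prod(1-x_i)\ge1-\sum x_i$ for $x_i\in[0,1]$. $\square$

### A.4 Proof of Proposition A.1.1

Each round restarts the scaling from $Q=\mathrm{Id}$, and the denominators of $W$ are uniformly bounded. So Algorithm 1 runs in polynomial time.

Suppose it reaches round $k$. Initially $p(\mathrm{Id})=1$. By (A.5) and $g_j/t\le b^{-(k-j)}+1/t$, the final matrix satisfies
$$1-p(W)\le\sum_{j=0}^{k-1}2^{k-1-j}\Big(\varepsilon+\frac{2g_j}t\Big)\le2^k\varepsilon+\sum_{i\ge1}\Big(\frac2b\Big)^i+\frac{2^{k+1}}t\le\frac14+\frac17+\frac1{16}.$$
The last step uses $b\ge16$, $t>2^{(k-1)^2}$ and $k\ge4$. Thus $p(W)>0.54$.

The final neighborhoods have size $t$. By averaging over $i\in I$, some value of $G$ contains more than $0.54t$ elements of $I$. But $d_I\le(1+\frac1{64})t/2<0.51t$. That value is dependent, so step 1 returns a short dependency. $\square$

### A.5 Constructing the fictitious data

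We use the rank formula for mixed matrices.

**Lemma A.5.1** (See [8, 15]). *Let each entry of a matrix be either a rational number or an indeterminate that occurs nowhere else. Its rank over the field of rational functions equals the minimum of*
$$\operatorname{rank}(Z')+\#\{\text{rows outside }Z'\}+\#\{\text{columns outside }Z'\}$$
*over all submatrices $Z'$ that contain no indeterminate. Empty row or column sets are allowed.*

Fix an integer $D\ge1$. We define a matrix $Z$ whose rows and columns are *owned* by points.

- Each $i\in[N]$ owns *inner* rows $(i,a)$ and inner columns $(i,a)$, for $a\in[D]$.
- Each terminal also owns one *outer* row and $2b$ outer columns.
- Every entry whose row and column have the same owner is a fresh indeterminate.
- For $i\ne l$, the entry in inner row $(i,a)$ and inner column $(l,a)$ is $P_{il}$.
- All remaining entries are zero.

Listing inner rows and columns first, write
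$$Z=\begin{pmatrix}Z_{11}&Z_{12}\\Z_{21}&Z_{22}\end{pmatrix},\qquad Y=Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}.$$
The block $Z_{11}$ is invertible because its diagonal consists of distinct indeterminates. The $t\times M$ matrix $Y$ is the fictitious data. For a set $J$ of its columns, let $J_A$ consist of those owned by points of $A$.

**Lemma A.5.2** (Ranks are minimum cuts). *For every $J\subseteq[M]$,*
$$\operatorname{rank}Y_J=\min_{A\subseteq[N]}\big\{D\,\omega(A)+|T\cap A|+|J\setminus J_A|\big\}.\tag{A.6}$$
*Replace the indeterminates by independent uniform integers from $\{1,\dots,\Omega\}$, where $\Omega=\lceil2^{M+1}(DN+t)/\delta\rceil$. With probability at least $1-\delta$, $Y$ is still defined and (A.6) holds for all $J$.*

*Proof.* Let $Z_J$ consist of all rows of $Z$, all inner columns, and the outer columns in $J$. By the Schur complement formula, $\operatorname{rank}Z_J=DN+\operatorname{rank}Y_J$.

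Apply Lemma A.5.1 to $Z_J$. A submatrix has no indeterminate exactly when no point owns both one of its rows and one of its columns. Adding a row or a column never increases the quantity being minimized. So it suffices to consider, for each $A$, the submatrix of all rows owned by $A^c$ and all columns owned by $A$.

This submatrix is $P[A^c,A]\otimes\mathrm{Id}_D$ padded with zeros, so its rank is $D\omega(A)$. It omits $D|A|+|T\cap A|$ rows and $D|A^c|+|J\setminus J_A|$ columns. Adding these three terms and subtracting $DN$ gives (A.6).

Substitution cannot increase a rank. It preserves (A.6) provided that $\det Z_{11}$, and one largest nonzero minor of each $Z_J$, remain nonzero. These are at most $2^{M+1}$ polynomials of degree at most $DN+t$. The Schwartz–Zippel lemma and a union bound finish the proof. $\square$

### A.6 Completing the proof

We use the fact that a rational-valued submodular function can be minimized in polynomial time [9].

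**Part (a).** The sets of overlap zero are the unions of connected components of the support graph of $P$. This settles the case $\phi_T^*=0$.

Otherwise $\phi_T^*\ge2/t$. A single terminal has sparsity at most 1. That is good enough if $t\le512$, because then $\gamma(t)\ge t/2$. It is also good enough if $\phi_T^*>\varepsilon$, because $\gamma(t)\ge1/\varepsilon$.

For $t>512$, the algorithm does the following for each $D\in\{1,\dots,t\}$. It builds a random rational $Y$ as in Lemma A.5.2, which has polynomial bit length, and runs Algorithm 1 on its columns. If a short dependency $J$ is returned, it computes a minimizer $A$ of (A.6), whose objective is submodular in $A$. Finally it outputs the sparsest candidate among a single terminal and those minimizers that split $T$.

Assume $2/t\le\phi_T^*\le\varepsilon$ and consider $D=\lfloor\varepsilon/\phi_T^*\rfloor$. Then $1\le D\le t$ and $D\ge\varepsilon/(2\phi_T^*)$. Condition on the event of Lemma A.5.2 for this $D$.

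Choose an optimal set $A^*$ with $|T\cap A^*|\le t/2$, and let $I$ be the set of outer columns that it owns. Then $0<|I|\le M/2$ and $t|I|/M=|T\cap A^*|$. Taking $A=A^*$ in (A.6) gives
$$\operatorname{rank}Y_I\le(1+D\phi_T^*)\,|T\cap A^*|\le(1+\varepsilon)\,t|I|/M.$$
By Proposition A.1.1, Algorithm 1 returns $J$ with $\operatorname{rank}Y_J<|J|\le t$. The corresponding minimizer $A$ therefore satisfies
$$D\,\omega(A)+|T\cap A|<|J_A|\le\min(2b\,|T\cap A|,\ t).$$
It follows that $D\omega(A)<2b|T\cap A|$ and $D\omega(A)<|T\setminus A|$. So both sides contain terminals, and
$$\phi_T(A)<\frac{2b}D\le\frac{4b}\varepsilon\,\phi_T^*=4^{k+2}\phi_T^*=\gamma(t)\phi_T^*.$$

**Part (b).** We use the peeling argument of [13]. Start with $A=\emptyset$. While $|T\cap A|<t/4$, apply part (a) to the terminals $T'=T\setminus A$. Let $B$ be the side of the resulting cut with at most $|T'|/2$ of these terminals, and replace $A$ by $A\cup B$.

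At each step, the set promised in (b) has more than $t/12$ elements of $T'$ on each side. Hence $\phi_{T'}^*\le12s/t$, and
$$\omega(B)\le\frac{12\gamma(t)s}t\,|T'\cap B|.$$
Each step adds a terminal, and at termination $t/4\le|T\cap A|\le5t/8$. The numbers $|T'\cap B|$ sum to $|T\cap A|$. Since $\omega$ is subadditive, $\omega(A)\le12\cdot\frac58\gamma(t)s\le8\gamma(t)s$.

Here and below, we divide the failure probability among the polynomially many calls. The proof of Theorem 1 is complete. $\square$

## B Proof of Theorem 2 (the exact clustering result)

We first show that a balanced cut of small overlap leaves many clusters almost entirely on each side. Then we extract one cluster exactly and repeat. Assume $K\ge1$ and write $\gamma=\gamma(r)$.

### B.1 The cut respects many clusters

Let $s=\sum_\ell d_\ell-r$. This is the dimension of the kernel of the summation map $\bigoplus_\ell\mathcal S_\ell\to\mathbb R^n$. Take-$K$-out independence gives $s\le Kd$.

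Let $T$ be a column basis of $X$, so $t=r$. Each cluster contains at most $d\le r/100$ terminals. Hence some union of clusters contains between $r/3$ and $2r/3$ terminals, and its overlap is at most $s$. Theorem 1(b) yields a set $A$ with at least $r/4$ terminals on each side and $\omega(A)\le8\gamma Kd$.

Put $a_\ell=|\mathcal X_\ell\cap A|$ and $a'_\ell=|\mathcal X_\ell\setminus A|$. Call cluster $\ell$ *inside* if $a'_\ell<\eta d_\ell/2$, and *outside* if $a_\ell<\eta d_\ell/2$. No cluster is both.

**Lemma B.1.1.** *At least $4K/\eta$ clusters are inside, and at least $4K/\eta$ are outside.*

*Proof.* By general position, the overlap of the cut within cluster $\ell$ is
$$\omega_\ell=\min(a_\ell,d_\ell)+\min(a'_\ell,d_\ell)-d_\ell\ge\min(a_\ell,a'_\ell,\eta d_\ell).$$
The summation map lowers the dimension of any subspace by at most $s$. So $\operatorname{rk}(A)\ge\sum_\ell\min(a_\ell,d_\ell)-s$, and similarly for $A^c$. It follows that
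$$\sum_\ell\omega_\ell\le\omega(A)+s\le9\gamma Kd.$$
If cluster $\ell$ is not inside, then
$$\omega_\ell\ge\tfrac\eta2\min(a_\ell,d_\ell)\ge\tfrac\eta2\,|T\cap A\cap\mathcal X_\ell|.$$
Together these clusters contribute at most $18\gamma Kd/\eta$ terminals to $A$. By (2), $A$ has at least $r/4\ge25\gamma Kd/\eta$ terminals. Each inside cluster contributes at most $d$, so there are at least $7\gamma K/\eta$ inside clusters. The other statement follows by symmetry. $\square$

### B.2 Extracting a cluster

Compute a minimizer $B\subseteq A$ of the submodular function
$$f(B)=(1+\eta/2)\operatorname{rk}(B)-|B|.$$

**Lemma B.2.1.** *The set $B$ is dependent and contains no point of an outside cluster.*

*Proof.* An inside cluster has more than $(1+\eta/2)d_\ell$ points in $A$. Thus $f(B)<0$, and $B$ is dependent.

Let $B_0$ be the part of $B$ that lies in outside clusters. Take out the $K$ outside clusters with the fewest points in $B$. By Lemma B.1.1, they hold at most $(\eta/4)|B_0|$ of these points. The remaining subspaces are independent. Each remaining outside cluster has fewer than $d_\ell$ points in $B$, and these are independent by general position. Hence
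$$\operatorname{rk}(B)\ge\operatorname{rk}(B\setminus B_0)+(1-\eta/4)|B_0|.$$
Since $(1+\eta/2)(1-\eta/4)>1$, a nonempty $B_0$ would give $f(B\setminus B_0)<f(B)$. So $B_0$ is empty. $\square$

Compute an inclusion-minimal dependent subset of $B$. The set $B$ meets at most $L-K$ clusters, whose subspaces are independent. The minimal dependent set therefore lies in one cluster $\mathcal X_\ell$. By general position it has $d_\ell+1$ points and spans $\mathcal S_\ell$.

Lemma B.1.1 implies $L-K\ge2$, so any two subspaces meet only at zero. The data points in $\mathcal S_\ell$ are thus exactly $\mathcal X_\ell$.

Remove this cluster. The remaining subspaces are Take-$(K-1)$-out independent, and their total rank $r'$ lies in $[r-d,r]$. Condition (2) persists, because
$$\frac{\eta r'}{100\gamma(r')}\ge\frac{\eta(r-d)}{100\gamma(r)}\ge(K-1)d.$$
After $K$ rounds the remaining subspaces are independent. From then on, any minimal dependent set identifies a cluster, and we remove clusters until none is left. $\square$

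## C Proof of Theorem 3 (the branch-width result)

We follow the recursion of Oum and Seymour [16], with Theorem 1(b) in place of their exhaustive search.

First, any set $T$ of $t\ge2$ terminals admits a set of overlap at most $w$ with at least $t/3$ terminals on each side. To see this, walk down an optimal hierarchy, always moving to a child with the most terminals. Stop at the first node with at most $2t/3$ of them.

Fix an integer $t>32\gamma(t)w$. We show that any $B$ with $|B|\ge2$ and $\omega(B)\le t$ can be split into two nonempty sets, each of overlap at most $t$. Starting from $B=[N]$, this produces a hierarchy of width at most $t$.

If $\omega(B)<t$, split off any single point. This changes the overlap by at most 1.

If $\omega(B)=t$, choose $T\subseteq B^c$ indexing $t$ independent rows of $P[B^c,B]$. Theorem 1(b) gives a set $A$ with at least $t/4$ terminals on each side and $\omega(A)\le8\gamma(t)w<t/4$. Moreover,
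$$\omega(B\cup A)\ge\operatorname{rank}P[T\setminus A,B]=|T\setminus A|\ge t/4.$$
By submodularity,
$$\omega(B\cap A)\le\omega(B)+\omega(A)-\omega(B\cup A)<t.$$
The same argument with $A^c$ gives $\omega(B\setminus A)<t$. Neither part equals $B$, so both are nonempty.

Since $w$ is unknown, we try $t=2,3,\dots$ and keep the first value for which all splits succeed. The value $t=N+1$ always succeeds.

It remains to bound a value that works. Put $a=\sqrt{\log w}$ and $t=\lceil w\,2^{2a+25}\rceil$. Then $\log t\le(a+1)^2+25$, so $\lceil\sqrt{\log t}\,\rceil\le a+7$. Hence $32\gamma(t)w\le w\,2^{2a+23}<t$, and the width obtained is $O(w\,4^{a})$. $\square$

## D Other results and proofs

### D.1 Overlap and the shape interaction matrix

**Lemma D.1.1.** *Identity (1) holds.*

*Proof.* Write $P=VV^T$, where $V$ has $r$ orthonormal columns. Let $V_A$ consist of the rows indexed by $A$, and put $H=V_A^TV_A$. Then $V_{A^c}^TV_{A^c}=\mathrm{Id}-H$. So $\operatorname{rk}(A)=\operatorname{rank}H$ and $\operatorname{rk}(A^c)=\operatorname{rank}(\mathrm{Id}-H)$.

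The rank of $P[A,A^c]=V_AV_{A^c}^T$ equals that of $H(\mathrm{Id}-H)$. This is the number of eigenvalues of $H$ in $(0,1)$, which is $\operatorname{rank}H+\operatorname{rank}(\mathrm{Id}-H)-r$. $\square$

### D.2 Proof of Example 2 (skewed data)

LRSSC minimizes $\|C\|_*+\lambda\|C\|_1$ subject to $X=XC$ and $\operatorname{diag}C=0$, for data with unit columns. The value $\lambda=\infty$ denotes SSC.

Let $u_1,\dots,u_{L-1}$ be the standard basis of $\mathbb R^{L-1}$, let $u_L$ be their sum, and put $\mathcal S_\ell=u_\ell\otimes\mathbb R^d$. Any $L-1$ of these subspaces are independent and span the whole space.

Fix clusters $2,\dots,L$ in general position, and fix a unit data point $x\in\mathcal S_1$. Complete cluster 1 in general position with unit points whose inner products with $x$ are at most $\xi$ in absolute value.

If a feasible $C$ has no connection between clusters, its column for $x$ has $\ell_1$ norm at least $1/\xi$. Then $\|C\|_1\ge1/\xi$ and $\|C\|_*\ge1/(\xi\sqrt N)$. Expressing cluster 1 through the other clusters gives a feasible matrix with both norms bounded independently of $\xi$. For small $\xi$, that matrix is better for every $\lambda$. $\square$

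### D.3 Proof of Proposition 1 (ranks are not enough)

We adapt the hiding argument of [19]. Use the subspaces of Section D.2, so that $n=(L-1)d$.

Rado's theorem [17] states that a list of subspaces has linearly independent representatives if every $j$ members of the list span at least $j$ dimensions. This condition holds for any list of at most $n$ of our subspaces in which each appears at most $d$ times. So we can choose $2d$ generic rational points in each subspace such that every set of at most $n$ points, with at most $d$ per cluster, is independent.

Fix a query $B$ and a subset $B'\subseteq B$ of size $\min(|B|,n)$. The answer is $\min(|B|,n)$ unless $B'$ contains more than $d$ points of some cluster. For one cluster, this count is hypergeometric with $2d$ draws and mean at most $d-d/L$. By Hoeffding's inequality and a union bound, the exceptional event has probability at most $Le^{-d/L^2}$.

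Now fix the algorithm's coins and run it with the answers $\min(|B|,n)$. This determines its queries and its output independently of the permutation. An output with at most $d$ points is wrong. Otherwise, add $d+1$ points of the output as one more query.

With probability at least $1-(q+1)Le^{-d/L^2}$, none of these queries is exceptional. The real run then has the same output. That output contains $d+1$ independent points, so it is not a cluster. $\square$

## Table of Symbols and Notations

| Symbol | Meaning |
|---|---|
| $X,\ P$ | Data matrix; its shape interaction matrix, or any symmetric rational matrix |
| $\mathcal X_\ell,\ \mathcal S_\ell,\ d_\ell$ | Cluster, its span and its dimension |
| $K,\ \eta$ | Take-$K$-out parameter; relative surplus of points |
| $\omega(A),\ w$ | Overlap; branch-width |
| $T,\ t,\ \phi_T$ | Terminals, their number and sparsity |
| $\gamma(t)$ | Approximation factor |
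| $k,\ b,\ \varepsilon$ | Number of growth steps, growth factor and density slack |
| $Y,\ M,\ D$ | Fictitious data, its number of columns and the multiplicity of $P$ |
| $W,\ G_i,\ g_j$ | Affinity matrix, neighborhoods and their size in round $j$ |
| $Q,\ \Pi_B$ | Scaling; projector onto a scaled span |
| $p(W)$ | Purity of $W$ with respect to $I$ |
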